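# The Price of Differential Errors: Pool-Size Thresholds and Minimax Rates in Pooled CATE Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a treatment effect be learned when errors in the treatment report depend on the outcome? With one report per individual, such differential errors generally leave only bounds. We show that pooling can restore point identification.

The setting is a randomized experiment with known propensity scores, bounded outcomes, and $G$ pools of $k$ independent members. Covariates and outcomes are observed, and each pool gives one noisy report of whether any member was treated. Sensitivity and specificity are unknown, possibly nonsmooth functions of the members' outcomes, covariates, hidden treatments, and latent traits. They obey fixed interior and contrast bounds and involve interactions among at most $r$ members.

Without validation data, the conditional average treatment effect (CATE) is identified throughout this model if and only if $k\ge 3r+2$. For fixed $k,r$ and a $\beta$-Hölder CATE in dimension $d$, the minimax integrated squared risk is then of order
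$$G^{-2\beta/((4r+2)\beta+d)}+G^{-1/(3r+2)}.$$
If the propensity variance is bounded away from zero, $k\ge 2r+1$ suffices. For every $k\ge2r+1$ we prove matching bounds jointly in the number of pools, the number of validated pools, the propensity-variance floor, and the size of an unrestricted departure from the error model. The proofs rest on Hermite interpolation at colliding points.

## 1. Introduction

Corrections for a misclassified treatment usually assume that the error is nondifferential: given the true treatment, the report is unrelated to the outcome. The assumption is often doubtful. Illness changes what people recall, and it changes the specimens on which an assay is run. Once it is dropped, an association between report and outcome may come from the effect or from the error. The standard nonparametric results are then bounds (Imai and Yamamoto, 2010; Ura, 2018).

Anonymous (2026) studied CATE estimation from noisy pooled OR reports with constant, unknown error rates. Products of two members' outcomes calibrate the channel in that model. The same paper shows, in its Appendix E, that an arbitrarily small outcome dependence destroys identification in pools of two. It gives no CATE guarantee under differential errors, and it leaves the joint rate with validation open even for a scalar effect.

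We show that the failure depends on the size of the pool relative to the complexity of the error. The OR state is an interaction among all $k$ members, whereas many error mechanisms involve only a few members at a time. Suppose, for instance, that one unrecorded member files the report, with error rates that depend arbitrarily on that person's own outcome and treatment. The pool's error rates are then additive over members. We say that an error mechanism has *order* $r$ when its interactions involve at most $r$ members.

Theorem 1 gives the minimax risk for errors of order $r$. When constant propensities are allowed, there are three regimes.

- For $k\le2r$, the reports do not improve on the rate from validated pools alone.
- For $2r+1\le k\le3r+1$, the reports reduce the unknown CATE to at most $r+1$ unknown scalars, but they do not identify it.
- For $k\ge3r+2$, the reports give uniformly consistent estimation with no validation, instrument, or repeated report.

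Thus pools of five overcome additive differential errors, and pools of four do not. Pools of three suffice when the propensity variance has a positive floor.

The theorem also covers errors that are only approximately of order $r$. At $r=0$ it recovers the rate of Anonymous (2026), extends it to every $\beta>0$, and supplies the missing joint rate. For $r\ge1$ it shows that validation plays a different role: for the average treatment effect (ATE), combining validated and unvalidated pools is no better in order than using the better source alone.

## 2. Observation model and risk

There are $G$ independent, identically distributed pools, each with $k\ge1$ iid members. A member has variables $V=(X,A,Y(0),Y(1),Z)$. The covariate $X\in[0,1]^d$ has an arbitrary law, $|Y(a)|\le1$, and $Z$ is an arbitrary latent trait. Given $X$, the treatment $A$ is independent of the potential outcomes and has known probability $e(X)\in[\eta,1-\eta]$, where $0<\eta\le1/2$. The member's observed record is $W=(X,Y)$, with $Y=Y(A)$.

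Each pool releases one binary report $S$ of $T=\max_iA_i$. A uniformly chosen set of $m\in\{0,\dots,G\}$ pools, independent of all other variables, also reveals $T$.

A function of $(V_1,\dots,V_k)$ has **order $r$** if it is a finite sum of bounded measurable functions, each depending on at most $r$ members. We assume
$$\Pr(S=1\mid V_1,\dots,V_k)=Ts+(1-T)(1-z)+\rho. \tag{1}$$
Here $s$ and $z$ are unknown functions of order $r$, and $\rho$ is an unknown measurable function of all member variables. For a fixed $0<\kappa<1/3$, pointwise,
$$\kappa\le s,z\le1-\kappa,\qquad s+z-1\ge\kappa,\qquad|\rho|\le\epsilon\le\kappa/2.$$

Order zero means constant rates. Order one includes the informant example. Any polynomial of degree $r$ in pool averages of bounded traits has order $r$, including a polynomial dilution curve in the fraction treated. The term $\rho$ absorbs the remaining misspecification.

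The CATE $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ belongs to a Hölder ball $\mathcal H$ with exponent $\beta>0$. Specifically, let $\beta_0=\lceil\beta\rceil-1$. Then $|\tau|\le2$, the derivatives of orders $1,\dots,\beta_0$ are bounded by $L_\tau>0$, and those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $L_\tau$. No other function needs to be smooth. Finally, we require $\operatorname{Var}e(X)\ge\sigma_0$, where
$$0\le\sigma_0\le\min\{1/16,(1/2-\eta)^2\}.$$

Over all laws and supplied propensities satisfying these conditions, define
$$R^*_{\rm CATE}=\inf_{\hat\tau}\sup_P\mathbb E\|\hat\tau-\tau\|^2_{L^2(P_X)},\qquad R^*_{\rm ATE}=\inf_{\hat a}\sup_P\mathbb E\{\hat a-\mathbb E\tau(X)\}^2.$$
Estimators may be randomized. They may use $e$, $\sigma_0$, $\epsilon$, and the fixed inputs $(k,r,\eta,\kappa,d,\beta,L_\tau)$. Unless stated otherwise, constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the fixed inputs.

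## 3. The cost of differential errors

### 3.1 The main minimax risk law

Write
$$M=1+m,\qquad \frac1N=\frac1G+\epsilon^2,\qquad\alpha=\frac{2\beta}{2\beta+d},\qquad j=(3r+2-k)_+.$$
Set $\nu=M$ if $r=0$ and $\nu=1$ if $r\ge1$. With the convention $0^0=1$, define a regression term and a calibration term:
$$\mathcal R=\max\Big\{0<t\le M^{-\alpha}:\ t\,\min\{t,(t+\sigma_0)^2\}^{r}\le \frac{t^{-d/(2\beta)}}{G}+\epsilon^2\Big\}, \tag{2}$$
$$\mathcal C=\max\Big\{0<t\le M^{-1}:\ t^{2r+1}\sigma_0^{\,j}\,(\nu t+\sqrt{\sigma_0})^{(r+1-2j)_+}\le \frac1N\Big\}. \tag{3}$$

**Theorem 1 (Minimax risk).** Under the conditions of Section 2, the following hold uniformly in $G,m,\sigma_0,\epsilon$.

(a) If $k\ge2r+1$, then
$$R^*_{\rm CATE}\asymp\mathcal R+\mathcal C,\qquad R^*_{\rm ATE}\asymp\mathcal C.$$

(b) There is a constant $\sigma_*>0$, depending only on the fixed inputs, such that if $k\le2r$ and $\sigma_0\le\sigma_*$, then
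$$R^*_{\rm CATE}\asymp M^{-\alpha},\qquad R^*_{\rm ATE}\asymp M^{-1}.$$

The appendix contains the full proof.

### 3.2 Pool-size thresholds

Table 1 solves (2) and (3) when there is no validation and no misspecification.

*Table 1: Order of $R^*_{\rm CATE}$ at $m=\epsilon=0$. Constants in the last column may depend on $\sigma_0$.*

| Pool size | $\sigma_0=0$ | Fixed $\sigma_0>0$ |
|---|---|---|
| $k\le2r$ | $1$ | $1$, if $\sigma_0\le\sigma_*$ |
| $2r+1\le k\le3r+1$ | $1$ | $G^{-\frac{2\beta}{(2r+2)\beta+d}}+G^{-\frac1{2r+1}}$ |
| $k\ge3r+2$ | $G^{-\frac{2\beta}{(4r+2)\beta+d}}+G^{-\frac1{3r+2}}$ | $G^{-\frac{2\beta}{(2r+2)\beta+d}}+G^{-\frac1{2r+1}}$ |

**Corollary 2 (Identification).** Let $m=\epsilon=\sigma_0=0$. The observed law and the supplied propensity determine $\tau$, $P_X$-almost everywhere, throughout the model if and only if $k\ge3r+2$.

*Proof.* For $k\ge3r+2$, uniform consistency implies identification. For $2r+1\le k\le3r+1$, step P3 of the appendix constructs two different CATEs with identical observed laws. Step P4 does so for $k\le2r$. ∎

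### 3.3 Why pooling separates effects from errors

Take $\epsilon=0$ and put the members in random order. For a centered function $\phi$ of a record, let
$$\theta=\mathbb E[\phi(W)\mid A=0],\qquad U_l=\mathbb E[S\,\phi(W_1)\cdots\phi(W_l)].$$
Contrasts such as $\theta$ determine the CATE.

The report probability is $s-(1-T)(s+z-1)$. Its first term contributes nothing to $U_l$ when $l>r$, because every summand of $s$ omits one of the $l$ members. The second term has the same property once $\phi$ is centered at $\theta$, since members remain independent given $T=0$. Using both centerings removes both unknown functions. For $r=1$ this gives
$$U_4-2\theta U_3+\theta^2U_2=0,\qquad U_5-2\theta U_4+\theta^2U_3=0.$$
Four members supply only the first equation, which may have a spurious root. A fifth member rules it out.

In general, separating two candidates $\theta$ and $\theta'$ calls for a polynomial with $r+1$ prescribed Taylor coefficients at each of $0,\theta,\theta'$. Its degree is $3r+2$. Propensity variation adds a second coordinate, in which the three points are no longer collinear. Degree $2r+1$ then suffices. Formula (3) measures the passage between these configurations.

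### 3.4 Nonsmooth errors and a finite-dimensional ambiguity

The CATE involves many contrasts, and the error functions are too rough to estimate. The upper bound uses the fact that many candidates are harder to confuse with one another than two are. This confines all candidates compatible with the reports to a thin neighborhood of a space of dimension at most $r+1$.

The squared thickness of that neighborhood gives $\mathcal R$. Estimating the remaining coordinates on fresh pools gives $\mathcal C$. The error functions are never estimated.

## 4. How much validation is enough?

### 4.1 Nearly constant error rates

For $r=0$ and $k\ge2$, Theorem 1 becomes
$$R^*_{\rm CATE}\asymp\min\{M^{-\alpha},\,G^{-\alpha}+\epsilon^2\}+\min\big\{M^{-1},\,[N(M+N\sigma_0)]^{-1/2}\big\}.$$
At $\epsilon=0$ this is $G^{-\alpha}+\{G(1+m+G\sigma_0)\}^{-1/2}$, the rate of Anonymous (2026). At $\sigma_0=0$,
$$R^*_{\rm ATE}\asymp\min\Big\{\frac1{1+m},\ \frac{G^{-1/2}+\epsilon}{\sqrt{1+m}}\Big\}.$$
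This is the joint rate in $(G,m,\epsilon)$ left open in Appendix E of that paper.

### 4.2 Differential error rates

For $r\ge1$, validation enters (2) and (3) only through the caps $M^{-\alpha}$ and $M^{-1}$. In particular,
$$R^*_{\rm ATE}(G,m)\asymp\min\{R^*_{\rm ATE}(G,0),\ (1+m)^{-1}\}.$$
The product gain $(Gm)^{-1/2}$ available for constant error rates disappears.

For the CATE, the two sources can still serve different terms. Table 2 shows a range of $m$ in which the reports determine the regression term while validation controls the calibration term.

*Table 2: Validation regimes for $r=1$, $k\ge5$, $d=\beta=1$, and $\sigma_0=\epsilon=0$.*

| Validation size | CATE risk | Role of validation |
|---|---|---|
| $m\lesssim G^{1/5}$ | $G^{-1/5}$ | Leaves the order unchanged |
| $G^{1/5}\lesssim m\lesssim G^{2/7}$ | $m^{-1}$ | Estimates the remaining scalars |
| $G^{2/7}\lesssim m\lesssim G^{3/7}$ | $G^{-2/7}$ | Gives no further gain in order |
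| $m\gtrsim G^{3/7}$ | $m^{-2/3}$ | Suffices without the reports |

## 5. Related work

The closest work is Anonymous (2026). We take from it the observation scheme, the binary-outcome family used for lower bounds, and centering by reference pools. Its two moment identities correspond to the case $r=0$ of our Lemma 2.

Identification with a misclassified treatment has been obtained from instruments, distributional restrictions, or proxies under nondifferential error (Mahajan, 2006; Chen et al., 2008; Zhou and Tchetgen Tchetgen, 2024). Under differential error, Imai and Yamamoto (2010) and Ura (2018) derive bounds. Nguimkeu et al. (2019) obtain point estimates in a parametric model with exclusion restrictions. In group testing, Delaigle and Hall (2015) and Yang and Hong (2026) study dilution, in which accuracy depends on how much positive material the pool contains. We know of no earlier identification threshold or minimax rate for pooled reports whose errors depend nonparametrically on outcomes.

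The moment equations of Section 3.3 form a confluent Prony system. Batenkov and Yomdin (2013) study the local accuracy of such systems, and Batenkov et al. (2021) treat nearly colliding simple nodes. The degrees $3r+2$ and $2r+1$ for three collinear or noncollinear multiple points are classical; see Catalisano (1991) for planar interpolation. Our lower bounds use Hermite's residue construction of Padé and Hermite–Padé approximants.

Moment comparison by interpolation follows a method used for mixtures by Wu and Yang (2020). The dimension reduction uses the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). The contributions here are the reduction of differential misclassification to this algebra, the uniform separation bounds in Lemmas 4 and 5, and the resulting risk law.

## 6. Discussion

Pooling is usually treated as a loss of information about individual treatments. Under errors of bounded order it also supplies identifying restrictions that individual reports lack. Without propensity variation, each additional order of interaction costs three members per pool. The resulting rates are slow, and Theorem 1 shows that they cannot be improved over the model.

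The results require independent members, known propensities, and a known bound on the interaction order. Constants are not uniform in $k$ or $r$. Part (b) is proved only for $\sigma_0\le\sigma_*$. The CATE estimator searches an exponentially large net and is tuned with $\beta$, $\sigma_0$, and $\epsilon$. We make no claim about its computational or finite-sample performance.

## References

Anonymous. The price of hidden assignments: calibration and minimax rates in pooled CATE learning. Manuscript under review (2026).

Batenkov, D., G. Goldman, and Y. Yomdin. Super-resolution of near-colliding point sources. *Information and Inference* 10 (2021).

Batenkov, D., and Y. Yomdin. On the accuracy of solving confluent Prony systems. *SIAM Journal on Applied Mathematics* 73 (2013).

Catalisano, M. V. Linear systems of plane curves through fixed "fat" points of $\mathbb P^2$. *Journal of Algebra* 142 (1991).

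Chen, X., Y. Hu, and A. Lewbel. Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. *Economics Letters* 100 (2008).

Delaigle, A., and P. Hall. Nonparametric methods for group testing data, taking dilution into account. *Biometrika* 102 (2015).

Goreinov, S. A., and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280 (2001).

Imai, K., and T. Yamamoto. Causal inference with differential measurement error: nonparametric identification and sensitivity analysis. *American Journal of Political Science* 54 (2010).

Lugosi, G., and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19 (2019).

Mahajan, A. Identification and estimation of regression models with misclassification. *Econometrica* 74 (2006).

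Nguimkeu, P., A. Denteh, and R. Tchernis. On the estimation of treatment effects with endogenous misreporting. *Journal of Econometrics* 208 (2019).

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer (2009).

Ura, T. Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9 (2018).

van der Vaart, A. W., and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer (1996).

Wu, Y., and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48 (2020).

Yang, C.-H., and W.-Y. Hong. Bayesian group testing regression with a shape-free dilution curve for pools of mixed sizes. arXiv:2609.08439 (2026).

Zhou, Y., and E. Tchetgen Tchetgen. Causal inference with a hidden treatment. arXiv:2405.09080 (2024).

## Appendix: Proof of Theorem 1

Steps P2–P4 prove the lower bounds. Steps P5–P7 establish the moment identities and separation bounds. Steps P8–P9 construct the estimators.

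### P1. Conventions and standard tools

Put $n=r+1$. A polynomial is *flat* at a point if its value and all derivatives of order at most $r$ vanish there. A product containing $n$ factors that vanish at a point is flat there. The letter $C$ denotes constants depending only on the fixed inputs. We use four standard facts.

**(T1) Covering and packing.** For $0<\zeta\le1$, $\mathcal H$ has a sup-norm $\zeta$-net of log-cardinality $O(\zeta^{-d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For all small $\gamma>0$, it contains functions $\tau_0=0,\tau_1,\dots,\tau_Q$ such that $Q\ge2$, $\log Q\gtrsim\zeta^{-d/\beta}$, $\|\tau_i\|_\infty\le\gamma\zeta$, and pairwise Lebesgue $L^2$ distances are $\gtrsim\gamma\zeta$. The constants do not depend on $\gamma$. This is the usual bump construction (Tsybakov, 2009, Section 2.6).

**(T2) Testing.** Suppose laws $P_0,\dots,P_Q$ have targets at pairwise distance at least $\delta$. The minimax squared risk is $\gtrsim\delta^2$ if $Q=1$ and $\mathrm{KL}(P_1\|P_0)\le1$. The same holds if $Q\ge2$ and every $\mathrm{KL}(P_i\|P_0)\le(\log Q)/16$ (Tsybakov, 2009, Theorems 2.2 and 2.5).

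**(T3) Median of means.** Let $u\ge1$. From $n_0\ge Cu$ iid variables of variance $O(1)$, the median-of-means estimator has error $O(\sqrt{u/n_0})$ with probability at least $1-e^{-u}$ (Lugosi and Mendelson, 2019, Theorem 2).

**(T4) Bernstein's inequality.** If $\hat\mu$ averages $n_0$ iid variables in $[0,C]$ with mean $\mu$, then $|\sqrt{\hat\mu}-\sqrt\mu|\lesssim\sqrt{u/n_0}$ with probability at least $1-2e^{-u}$.

### P2. A family of admissible laws

In P2–P4, put $v=\sqrt{\sigma_0}$. Let $X$ be uniform and $e=\frac12+v\chi(X)$, where $\chi=\pm1$ on the two halves of the cube. For $\tau\in\mathcal H$ with $|\tau|\le\frac12$, take potential outcomes in $\{-1,1\}$ with
$$\mathbb E[Y(a)\mid X]=\tau(X)\{a-e(X)\}.$$
The CATE is $\tau$. For every $\tau$, the outcome $Y$ is uniform and independent of $X$. Moreover,
$$\pi_\tau(W):=\Pr(A=0\mid W)=\tfrac12-v\chi(X)-(\tfrac14-\sigma_0)\tau(X)Y\in[\tfrac18,\tfrac78].$$
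Write $\Pi_\tau=\prod_i\pi_\tau(W_i)$ for the probability that $T=0$ given the pool's records.

Call $(\tau,f,c)$ *admissible* if $\tau$ is as above and $f,c$ are order-$r$ functions of the records with
$$\|f-\tfrac23\|_\infty\le\gamma_0,\qquad\|c-\tfrac13\|_\infty\le\gamma_0.$$

**Lemma 1.** For a sufficiently small constant $\gamma_0$, the following holds. Let $(\tau,f,c)$ and $(\tau',f',c')$ be admissible, and put
$$\Delta=\|(f-c\Pi_\tau)-(f'-c'\Pi_{\tau'})\|_\infty.$$
There are laws $P,P'$ in the model with CATEs $\tau,\tau'$, where $P'$ depends only on the primed triple, whose complete observed data satisfy
$$\mathrm{KL}(P\|P')\lesssim G(\Delta-\epsilon)_+^2+m\big[\Delta+\|\tau-\tau'\|_\infty+\mathbf 1\{r=0\}(|f-f'|+|c-c'|)\big]^2. \tag{4}$$

*Proof.* If $r=0$, set $s=f$ and $z=1+c-f$.

If $r\ge1$, take the Hoeffding decomposition $f-c-\frac13=\sum_{|U|\le r}f_U$ under the product law of the records. Each $f_U$ depends only on the members in $U$ and is $O(\gamma_0)$. Choose an index $i(U)\in U$, with $i(\emptyset)=1$, and set
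$$z=\tfrac23,\qquad s=c+\tfrac13+\sum_{|U|\le r}f_U\,\frac{A_{i(U)}}{1-\pi_\tau(W_{i(U)})}.$$
Then $s$ has order $r$ and has conditional mean $f$ given the records. Also $s+z-1=c$ on $\{T=0\}$.

In both cases $s,z=\frac23+O(\gamma_0)$, so the channel bounds hold because $\kappa<\frac13$. With $\rho=0$, the report probability given the records is $p=f-c\Pi_\tau$. Construct $p'$ in the same way.

Under $P'$, take $\rho=0$. Under $P$, let $\rho$ be $p'-p$ clipped to $[-\epsilon,\epsilon]$. The two conditional report probabilities then differ by at most $(\Delta-\epsilon)_+$, and $|\rho|\le\Delta$.

Given the records, the law of $(T,S)$ under $P$ is determined linearly by
$$\Pr(T=0)=\Pi_\tau,\qquad\Pr(S=1)=p+\rho,\qquad\Pr(T=0,S=1)=\Pi_\tau(1-z+\rho).$$
Each differs from its value under $P'$ by at most a constant times the bracket in (4). The records have the same law under $P$ and $P'$, and all conditional atoms under $P'$ are bounded below. Bound each pool's KL divergence by its chi-square divergence and sum over pools. The validation indices have a parameter-free law and contribute nothing. ∎

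We obtain admissible triples from two observations.

First, let $\Omega$ be monic of bounded degree with all zeros in $[0,1]$. For a polynomial $F$, the sum of the residues of $F/\Omega$ is a contour integral over $|x|=2$. It is therefore $O(\max_{|x|=2}|F|)$, and it vanishes if $\deg F\le\deg\Omega-2$.

Second, consider a product $\prod_i\{1+\sum_{l\ge1}a_l(W_i)y^l\}$. Its coefficient of $y^l$ is a function of order $l$.

Below, $a_*=(-1)^r\binom{2r}r$. This is the coefficient of $w^r$ in $(1+w)^{-n}$, and $-a_*$ is the coefficient of $w^r$ in $(w-1)^{-n}$.

### P3. Three interpolation nodes give the calibration lower bound

Assume $k\ge2r+1$. Take $0<\theta\le\frac12$ with $\theta^2\ge v$, a small $h>0$, and $\lambda=1-h$. Set $g(x)=1-(1-x)(1-x/\lambda)$ and
$$F(x)=\prod_{i=1}^k\Big\{\tfrac12-v\chi(X_i)g(x)-(\tfrac14-\sigma_0)\theta xY_i\Big\}.$$
Then $F(0)=2^{-k}$, $F(1)=\Pi_\theta$, and $F(\lambda)=\Pi_{\lambda\theta}$, where the subscripts denote constant CATEs. Let $\Omega=\{x(x-\lambda)(x-1)\}^n$.

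Expand $F$ into bounded multiples of $\theta^av^bx^ag(x)^b$ with $a+b\le k$. A term contributes to the residue sum of $F/\Omega$ only if $a+2b\ge3r+2$, which forces $b\ge j$. Since $v\le\theta^2$, the residue sum is $O(\theta^{3r+2-2j}v^j)$.

Substituting $x=1+hw$ shows that the residue at $1$ is
$$h^{-(2r+1)}\,[w^r]\,\frac{F(1+hw)}{(1+hw)^n(1+w)^n}=h^{-(2r+1)}\,\Pi_\theta\,\{a_*+O(h)\},$$
where $[w^r]$ extracts a Taylor coefficient. Similarly, the residue at $\lambda$ is $h^{-(2r+1)}\Pi_{\lambda\theta}\{-a_*+O(h)\}$. By the second observation in P2, both expressions in braces have order $r$. The residue at $0$ is a bounded function of order $r$, because $F(0)$ is constant.

Multiply the residue sum by $h^{2r+1}/(3a_*)$. We obtain order-$r$ functions $c,c'=\frac13+O(h)$ and $f_0=O(h)$ with
$$\|c\Pi_\theta-c'\Pi_{\lambda\theta}+f_0\|_\infty\lesssim h^{2r+1}\theta^{3r+2-2j}v^j.$$
For small $h$, the triples $(\theta,\frac23-f_0,c)$ and $(\lambda\theta,\frac23,c')$ are admissible. Their CATEs differ by $\delta=h\theta$, and
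$$\Delta\lesssim\delta^{2r+1}\theta^{n-2j}v^j,\qquad\Delta\lesssim\delta. \tag{5}$$
If $\sigma_0=0$ and $k\le3r+1$, then $\Delta=0$, so the unvalidated laws coincide.

Now let $t=\mathcal C$ and $\delta=\gamma\sqrt t/2$ for a small constant $\gamma$. Choose
$$\theta=\tfrac12\quad\text{if }2j\ge n,\qquad\theta^2=\max\{\nu t/4,\,v\}\quad\text{if }2j<n.$$
In both cases $v\le\theta^2\le\frac14$ and $h=\delta/\theta\le\gamma/\sqrt\nu$.

By (3) and (5), $\Delta\le C\gamma(G^{-1/2}+\epsilon)$. Hence $G(\Delta-\epsilon)_+^2\lesssim\gamma^2$ once $C\gamma\le1$. Also $m\delta^2\le\gamma^2$, and $mh^2\le\gamma^2$ when $r=0$. Thus (4) is $O(\gamma^2)$. By (T2), both minimax risks are $\gtrsim\mathcal C$.

### P4. A common center gives the regression lower bound

Let $\|\tau\|_\infty\le\delta$ with $\delta$ small. We give two constructions. In each, the primed triple has CATE zero and does not depend on $\tau$.

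*Taylor construction.* Let $3c_\tau$ be the degree-$r$ Taylor polynomial of $x\mapsto\Pi_0/\Pi_{x\tau}$ at $0$, evaluated at $x=1$. The $l$th Taylor coefficient has order $l$ and size $O(\delta^l)$, and the remainder is $O(\delta^{r+1})$. The triples $(\tau,\frac23,c_\tau)$ and $(0,\frac23,\frac13)$ are therefore admissible, with
$$\Delta\lesssim\delta^{r+1}. \tag{6}$$

*Padé construction.* Let $u_i=\pi_\tau(W_i)-\frac12$, $F(x)=\prod_i(\frac12+xu_i)$, and $\Omega=\{x(x-1)\}^n$. The residues of $F/\Omega$ at $1$ and $0$ are
$$\Pi_\tau\{a_*+O(\delta+v)\}\qquad\text{and}\qquad2^{-k}\{-a_*+O(\delta+v)\}.$$
Both expressions in braces have order $r$. Divide their sum by $3a_*$. This gives order-$r$ functions $f_\tau=\frac23+O(\delta+v)$ and $c_\tau=\frac13+O(\delta+v)$ such that
$$f_\tau-c_\tau\Pi_\tau=\tfrac23-\tfrac132^{-k}-\Psi(u_1,\dots,u_k).$$
Here $\Psi$ is a fixed multilinear polynomial. It has no monomial of degree at most $2r$, by the first observation in P2.

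Choose $\sigma_*$ so that these triples are admissible whenever $\sigma_0\le\sigma_*$ and $\delta$ is small. Comparison with the triple at $\tau=0$ gives
$$\Delta\lesssim\delta(\delta+v)^{2r},\qquad\text{and }\Delta=0\text{ if }k\le2r. \tag{7}$$

For part (a), apply the packing in (T1) with $\zeta^2=t=\mathcal R$, so that $\delta=\gamma\sqrt t$. Put $J=t^{-d/(2\beta)}$. Use (7) if $\sigma_0\le\sigma_*$ and $(t+\sigma_0)^2\le t$. Otherwise $t\lesssim(t+\sigma_0)^2$, and we use (6). In either case $\Delta\lesssim\delta$ and
$$\Delta^2\lesssim\gamma^2\,t\min\{t,(t+\sigma_0)^2\}^r\le\gamma^2(J/G+\epsilon^2).$$
Since $t\le M^{-\alpha}$, we also have $m\delta^2\le\gamma^2J$. Thus (4) is $O(\gamma^2J)$ for small $\gamma$, and (T2) gives $R^*_{\rm CATE}\gtrsim\mathcal R$.

For part (b), use (7) with $\Delta=0$. The packing at $t=M^{-\alpha}$ gives the CATE bound. The pair $\tau\equiv0$ and $\tau\equiv\gamma M^{-1/2}$ gives the ATE bound. This proves all the lower bounds.

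### P5. Observable moment identities

Return to an arbitrary law in the model. Randomly permute the members of each pool. This replaces $s,z,\rho$ by their symmetrizations and preserves every assumption, so we take them to be symmetric.

Let $q=\Pr(A=0)\ge\eta$ and $\sigma=\operatorname{Var}e(X)$. For a function $\phi$ of a record, write
$$\bar\phi=\phi-\mathbb E\phi,\qquad\ell(\phi)=\mathbb E[\bar\phi(W)\mid A=0].$$
For a bounded function $g$ of $X$, put $\psi_g=g(X)Y/\{e(X)(1-e(X))\}$. With inner products in $L^2(P_X)$,
$$\langle g,\tau\rangle=\mathbb E[(1-e-q)\psi_g]-q\,\ell(\psi_g). \tag{8}$$
Indeed, if $\mu_0=\mathbb E[Y(0)\mid X]$, then $\mathbb E[(1-e)\psi_g]=\mathbb E[g(\mu_0/e+\tau)]$ and $q\,\mathbb E[\psi_g\mid A=0]=\mathbb E[g\mu_0/e]$. Direct conditioning also gives
$$\ell(\phi)=q^{-k}\,\mathbb E[(1-T)\phi(W_1)]-\mathbb E\phi,\qquad\ell(-e)=\sigma/q. \tag{9}$$

For functions $\phi,\psi$ of a record, define a linear functional on polynomials in $(x,y)$ of degree at most $k$ by
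$$L^{\phi,\psi}(x^ay^b)=\mathbb E\Big[S\prod_{i\le a}\bar\phi(W_i)\prod_{a<i\le a+b}\bar\psi(W_i)\Big].$$
For any such functional, let $\|L\|=\max_{a+b\le k}|L(x^ay^b)|$.

These moments are estimable without knowing the means. If $W_1',\dots,W_k'$ come from an independent reference pool, then
$$S\prod_{i\le l}\{\phi_i(W_i)-\phi_i(W_i')\} \tag{10}$$
has mean $\mathbb E[S\prod_{i\le l}\bar\phi_i(W_i)]$ and second moment at most $\prod_{i\le l}2\operatorname{Var}\phi_i$.

A *jet* at a point is a linear combination of partial derivatives of order at most $r$, evaluated there. For $k\ge2r+1$ and $0<v\le2/\eta$, let $\mathcal M(\theta,v)$ be the set of functionals $L_0-L_1$ such that

- $L_0$ is a jet at $(0,0)$;
- $L_1$ is a jet at $(\theta,v)$;
- the *weight* $L_1(1)$ is at least $\kappa\eta^k$.

**Lemma 2.** Let $K\ge1$, and suppose $\phi$ and $\psi$ have standard deviations at most $K$. There is $L\in\mathcal M(\ell(\phi),v)$, with weight $q^k\,\mathbb E[s+z-1\mid T=0]$, such that
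$$\|L^{\phi,\psi}-L\|\le CK^C\{\epsilon+|\ell(\psi)-v|\}.$$

*Proof.* In the definition of $L^{\phi,\psi}$, replace $S$ in turn by $s$, by $(1-T)(s+z-1)$, and by $\rho$. Call the resulting functionals $L_0,L_1,L_2$. By (1), $L^{\phi,\psi}=L_0-L_1+L_2$, and $\|L_2\|\le K^k\epsilon$.

If $a+b>r$, each summand of $s$ omits a member carrying a centered factor. Hence $L_0(x^ay^b)=0$, so $L_0$ is a jet at the origin.

Given $T=0$, members are iid with the law of $V$ given $A=0$. By symmetry and the binomial theorem, $L_1$ maps $\{x-\ell(\phi)\}^a\{y-\ell(\psi)\}^b$ to
$$q^k\,\mathbb E\Big[(s+z-1)\prod_{i\le a}\{\bar\phi(W_i)-\ell(\phi)\}\prod_{a<i\le a+b}\{\bar\psi(W_i)-\ell(\psi)\}\ \Big|\ T=0\Big].$$
The factors are now centered under the conditional law, so this vanishes for $a+b>r$. Thus $L_1$ is a jet at $(\ell(\phi),\ell(\psi))$ with the stated weight.

The conditional member law has density at most $1/\eta$ with respect to the unconditional law. The location and coefficients of this jet are therefore at most $CK^C$. Moving it to $(\ell(\phi),v)$ changes the functional by at most $CK^C|\ell(\psi)-v|$. ∎

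### P6. Uniform separation of two candidates

**Lemma 3.** Let $-1\le\lambda<1$, $h=1-\lambda$, and $i\in\{0,\dots,n\}$. There is a polynomial $F(x,y)$ with the following properties.

- $F$ is flat at $(0,0)$ and $(\lambda,1)$, and $F-1$ is flat at $(1,1)$.
- Its total degree is at most $3r+2-i$, and its degree in $y$ is at most $i$.
- Its coefficients are $O(h^{-(2r+1)})$, uniformly in $\lambda$.

*Proof.* Start with $x^n(x-\lambda)^nQ(x)$, where $Q$ is the degree-$r$ Taylor polynomial of $x^{-n}(x-\lambda)^{-n}$ at $1$. It has the required flatness and coefficient bound, and its degree is at most $3r+2$. We lower the degree by subtracting polynomials that are flat at all three points.

Put $u=(1+\lambda)x-\lambda y$ and $\omega=x(x-1)(x-\lambda)$. Both $u-x^2$ and $\omega$ vanish at the three points. For now, treat $x$ and $u$ as formal variables, and give $x^au^b$ the weighted degree $a+2b$. For $D\le3r+2$ and $3n-D\le l\le i$, define
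$$E_{D,l}=(u-x^2)^l\,\omega^{\,n-l}\,x^{D-3n+l}.$$
After substitution for $u$, this polynomial is flat at all three points. It has bounded coefficients and degree $l$ in $u$. Its part of highest weighted degree is $x^D(t-1)^l$, where $t=u/x^2$.

Process $D=3n-1,3n-2,\dots,3n-i$ in that order, and write $\mu=3n-D$. At each step, the part of the current polynomial with weighted degree $D$ is $x^Dp(t)$, where $\deg p\le i$.

Since $t$ is invertible modulo $(t-1)^\mu$, there is a unique polynomial $\tilde p$ in the span of $t^{i-\mu+1},\dots,t^i$ that is congruent to $p$ modulo $(t-1)^\mu$. The difference $p-\tilde p$ is a combination of $(t-1)^l$ for $\mu\le l\le i$. Subtract the same combination of the $E_{D,l}$.

This preserves flatness, the degree bound in $u$, and all parts of higher weighted degree. It enlarges the coefficients by at most a constant factor. The remaining monomials of weighted degree $D$ are $x^{D-2b}u^b$ with $i-\mu+1\le b\le i$. Their total degree is
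$$D-b\le D-i+\mu-1=3r+2-i.$$
After the last step, every unprocessed monomial has weighted degree, and hence total degree, at most $3r+2-i$. Substituting the linear form for $u$ completes the proof. ∎

**Lemma 4.** Let $k\ge2r+1$ and $|\theta'|\le|\theta|\le C$. If $L\in\mathcal M(\theta,v)$ and $L'\in\mathcal M(\theta',v)$, then
$$\|L-L'\|\gtrsim|\theta-\theta'|^{2r+1}\,v^j\,(|\theta|+\sqrt v)^{(n-2j)_+}.$$

*Proof.* Assume $\delta=|\theta-\theta'|>0$. Take $\lambda=\theta'/\theta$, so that $h=\delta/|\theta|$. For $j\le i\le n$, the polynomial $F$ of Lemma 3 has degree at most $k$. Applying $L'-L$ to $F(x/\theta,y/v)$ returns the weight of $L$. Consequently,
$$\|L-L'\|\gtrsim h^{2r+1}\min\{|\theta|^av^b:\ a+b\le3r+2-i,\ b\le i\}.$$

If $|\theta|\le v$, take $i=n$. The bound is $\gtrsim\delta^{2r+1}$, which suffices.

If $|\theta|>v$, write $|\theta|^av^b=|\theta|^{a+b}(v/|\theta|)^b$ to obtain
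$$\|L-L'\|\gtrsim\delta^{2r+1}|\theta|^{n-2i}v^i.$$
The choice $i=j$ proves the claim when $2j\ge n$ or $\theta^2\ge v$. In the remaining case, take $i=n$ and use $(v/|\theta|)^n\ge v^{n/2}=v^j(\sqrt v)^{n-2j}$. ∎

### P7. Stronger separation of many candidates

**Lemma 5.** Let $k\ge2r+1$ and $0<\delta\le1$. If $L^{(i)}\in\mathcal M(i\delta,v)$ for $i=0,\dots,n$, then
$$\xi:=\max_i\|L^{(i)}-L^{(0)}\|\gtrsim\delta\min\{\delta,\delta^2+v^2\}^r.$$

*Proof.* Let
$$H(t)=\frac{\int_0^tw^r(1-w)^r\,dw}{\int_0^1w^r(1-w)^r\,dw}.$$
This polynomial has degree $2r+1$. It is flat at $0$, and $H-1$ is flat at $1$. Applying $L^{(0)}-L^{(1)}$ to $H(x/\delta)$ returns the weight of $L^{(1)}$. Hence $\xi\gtrsim\delta^{2r+1}$, which proves the claim when $v\le\delta$.

Suppose $v>\delta$, and write $\tilde y=y/v$. For $0\le l\le r$, set
$$F_{i,l}=(x/\delta-i\tilde y)^{n-l}\{\tilde y(\tilde y-1)\}^l.$$
This polynomial has degree at most $2r+1$ and is flat at $(0,0)$ and $(i\delta,v)$. Therefore $L^{(i)}(F_{i,l})=0$. Bounding its coefficients gives
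$$|L^{(0)}(F_{i,l})|\lesssim\frac{\xi}{\delta^{n-l}v^{2l}}\le\frac{\xi}{\delta\min\{\delta,v^2\}^r}.$$

The $(n-l)$th finite difference of $F_{i,l}$ in $i$ equals $\pm(n-l)!\,\tilde y^n(\tilde y-1)^l$. Thus $|L^{(0)}(\tilde y^n(\tilde y-1)^l)|$ obeys the same bound for every $l\le r$. The polynomial $H(\tilde y)$ is a fixed linear combination of these polynomials. But $-L^{(0)}(H(\tilde y))$ is the weight of $L^{(0)}$, which is at least $\kappa\eta^k$. Hence $\xi\gtrsim\delta\min\{\delta,v^2\}^r$, and the claim follows. ∎

### P8. Estimating one contrast

All folds below are formed from indices alone. Up to rounding, each receives a fixed fraction of all pools and of the validated pools. Definition (3) implies $\mathcal C\gtrsim1/G$. For bounded $G$, every claimed rate is therefore of constant order and the zero estimator suffices. We assume from now on that $G$ exceeds a large constant.

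*The propensity coordinate.* On one fold, estimate $q$ by the mean $\hat q$ of $1-e(X)$. Estimate $\sigma$ by the mean $\hat\sigma$ of $\{e(X)-e(X')\}^2/2$ over disjoint pairs. For $1\le J\le G$, put
$$w=\sqrt{\hat\sigma}+\sqrt{J/G},\qquad\psi_*=-e(X)/w,\qquad v=w/\hat q.$$
For the analysis, define
$$K=1+\sqrt{G/J}\,\big(|\sqrt{\hat\sigma}-\sqrt\sigma|+|\hat q-q|\big).$$
Then $\sqrt\sigma\le Kw$ and $|w-\sqrt\sigma|\le K\sqrt{J/G}$. By (9), $\ell(\psi_*)=\sigma/(wq)$, so
$$\operatorname{sd}(\psi_*)\le K,\qquad\frac{\sqrt{\sigma_0}}K\le v\le\frac2\eta,\qquad|\ell(\psi_*)-v|\le CK^2\sqrt{J/G}. \tag{11}$$
By (T4), $K\le C$ with probability at least $1-4e^{-J}$. Each fixed moment of $K$ is also bounded.

**Lemma 6.** Let $\phi$ be a fixed function with $\mathbb E\phi^2\le C$. Then $\theta=\ell(\phi)$ can be estimated with mean squared error $O(1/M)$. If $k\ge2r+1$, it can be estimated with mean squared error $O(\mathcal C)$.

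*Proof.* Construct $\hat q,\psi_*,v$ on one fold with $J=1$, and condition on that fold. On a second fold, substitute sample means and $\hat q$ into (9) to obtain $\tilde\theta$. Use $\tilde\theta=0$ if that fold has no validated pool, in which case $M$ is bounded. The conditional mean squared error is at most $CK^2/M$. This proves the first claim.

Now let $k\ge2r+1$. Estimate $L^{\phi,\psi_*}$ on the second fold by averaging (10) over disjoint pairs of pools, and call the result $\hat L$. For a constant $C$ that bounds $|\theta|$, minimize
$$Q(\theta',L')=\sqrt N\,\|\hat L-L'\|+\sqrt M\,|\theta'-\tilde\theta|$$
over $|\theta'|\le C$ and $L'\in\mathcal M(\theta',v)$. Let $(\hat\theta,L')$ come within one of the infimum. A countable dense set of locations and jet coefficients gives a measurable choice.

Let $L$ be supplied by Lemma 2, and put $B=2Q(\theta,L)+1$. By Lemma 2, (10), and (11), the conditional mean of $B^2$ is at most $CK^C$. With $\delta=|\hat\theta-\theta|$, the triangle inequality gives
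$$\delta\le B/\sqrt M,\qquad\|L-L'\|\le B/\sqrt N. \tag{12}$$
Put $\vartheta=\max\{|\theta|,|\hat\theta|\}\ge\delta/2$. Lemma 4 and (11) yield
$$(\delta^2)^{2r+1}\sigma_0^{\,j}\,(\delta^2+\sqrt{\sigma_0})^{(n-2j)_+}\le CK^CB^2/N. \tag{13}$$

Suppose $r\ge1$, or $r=0$ and $k=1$. Then $\nu$ either equals one or does not enter (3). By (12) and (13), $t=\delta^2/(CK^CB^2)$ satisfies both inequalities in (3) when $C$ is large. Hence $\delta^2\le CK^CB^2\,\mathcal C$. Taking expectations proves the claim in these cases.

It remains to treat $r=0$ and $k\ge2$. The constraint in (3) is now $Mt^2+t\sqrt{\sigma_0}\le1/N$. The same argument applies once we prove
$$\delta^2\lesssim B^2/\sqrt{MN}. \tag{14}$$
If $M>N$, this follows from (12).

If $M\le N$, then $\epsilon^2\le1/M$. The weight of $L$ is
$$b=q^k(s+z-1)=\frac{\operatorname{Cov}(S,T)}{1-q^k}+O(\epsilon).$$
The validated pools therefore give an estimate $\tilde b$ with conditional mean squared error at most $CK^2/M$. Add $\sqrt M|b'-\tilde b|$ to $Q$, where $b'$ is the weight of $L'$. The preceding bounds remain valid, and now $|b-b'|\le B/\sqrt M$.

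Since $L(x)=-b\theta$ and $L'(x)=-b'\hat\theta$, we have $\delta\lesssim B/\sqrt N+\vartheta B/\sqrt M$. Multiply by $\delta$. Then use $\delta\le B/\sqrt M$ in the first term and Lemma 4's bound $\delta\vartheta\lesssim B/\sqrt N$ in the second. This proves (14). ∎

Apply Lemma 6 to (8) with $g\equiv1$. The other quantities in (8) are estimated by sample means with mean squared error $O(1/G)$. This proves both ATE upper bounds.

### P9. From scalar contrasts to integrated CATE risk

Set $\zeta^2=\mathcal R$ in part (a) and $\zeta^2=M^{-\alpha}$ in part (b). Put $J=\zeta^{-d/\beta}$. One of the following cases holds.

(i) $\zeta^2=M^{-\alpha}$, so that $J/M=\zeta^2$.

(ii) $k\ge2r+1$ and the second inequality in (2) is an equality at $t=\zeta^2$. Then
$$\sqrt{J/G}+\epsilon\lesssim\zeta\min\{\zeta,\zeta^2+\sigma_0\}^r. \tag{15}$$

In both cases $J/G\lesssim\zeta^2$. We may assume that $\zeta$ is below a small constant, since otherwise the zero estimator suffices. Split the pools into three folds.

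**A finite dictionary.** Let $\mathcal F\subset\mathcal H$ be the $\zeta$-net in (T1). For each difference $g$ of two elements of $\mathcal F$, let $\|g\|_+$ be its empirical $L^2$ norm on the first fold, plus $\zeta$. Let $\mathcal D$ consist of the functions $\psi_g/\|g\|_+$. On the same fold, construct $\hat q,\psi_*,v$ as in P8 with the present $J$.

By (T4) and a union bound, with probability at least $1-Ce^{-J}$ we have $K\le C$ and $\|g\|_+\asymp\|g\|+\zeta$ for every $g$. On this event, every function in $\mathcal D$ has second moment $O(1)$.

On the second fold, use median of means to estimate the following quantities:

- $\mathbb E[S\prod_{i\le l}\bar\phi_i(W_i)]$ for $l\le k$ and $\phi_i\in\mathcal D\cup\{\psi_*\}$, using (10);
- $\mathbb E\phi$ and $\mathbb E[(1-e)\phi]$ for $\phi\in\mathcal D$;
- $\langle g,f\rangle/\|g\|_+$ for every difference $g$ and every $f\in\mathcal F$.

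There are at most $e^{CJ}$ quantities. By (T3), all errors are $O(\sqrt{J/G})$ with conditional probability at least $1-e^{-J}$. Let $\mathcal E$ be the intersection of these two good events.

We next construct estimates $\hat\ell(\phi)$ satisfying
$$\mathbb E[\Gamma^2\mathbf 1_{\mathcal E}]\lesssim\begin{cases}\zeta^2&\text{in case (i)},\\ \zeta^2+\mathcal C&\text{in case (ii)},\end{cases}\qquad\Gamma=\max_{\phi\in\mathcal D}|\hat\ell(\phi)-\ell(\phi)|. \tag{16}$$

**Case (i).** Apply (T3) to the validated moment in (9). With probability at least $1-e^{-J}$, all errors are $O(\sqrt{J/M})=O(\zeta)$. Include this event in $\mathcal E$. Then (16) holds.

**Case (ii): a confidence set.** For $\phi_0,\dots,\phi_n\in\mathcal D$ and $\|a\|_1\le1$, multilinear expansion of the estimated moments gives an estimate of $L^{\sum_ha_h\phi_h,\,\psi_*}$. Set $\xi=C(\sqrt{J/G}+\epsilon)$.

Let $\mathcal U$ consist of the vectors $u\in[-C,C]^{\mathcal D}$ for which every such estimate lies within $\xi$ of some element of
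$$\mathcal M\Big(\sum_ha_hu(\phi_h),\ v\Big).$$
For large enough constants, Lemma 2 and (11) show that $\ell\in\mathcal U$ on $\mathcal E$. Output zero if $\mathcal U$ is empty.

**Case (ii): the set is nearly finite-dimensional.** Let $D_l$ be the supremum of $|\det(u_i(\phi_h))|$ over $l$ vectors in $\mathcal U$ and $l$ functions in $\mathcal D$, with $D_0=1$. Put $\delta=C_1\zeta$ for a large constant $C_1$. We have $\delta\le1$ because $\zeta$ is small. We claim that, on $\mathcal E$,
$$D_{n+1}\le(n+1)^3\delta D_n. \tag{17}$$

Suppose a matrix $(u_i(\phi_h))_{0\le i,h\le n}$ violates this bound. By the cofactor formula, the solution of
$$\sum_ha_hu_i(\phi_h)=i\delta,\qquad i=0,\dots,n,$$
has $\|a\|_1\le1$. By the definition of $\mathcal U$, there are then functionals $L^{(i)}\in\mathcal M(i\delta,v)$ at mutual distance at most $2\xi$. Lemma 5 and $v^2\gtrsim\sigma_0$ give
$$\xi\gtrsim C_1\zeta\min\{\zeta,\zeta^2+\sigma_0\}^r.$$
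For large $C_1$ this contradicts (15), which proves (17).

Let $l\le n$ be the largest index with $D_l>0$. Then $D_{l+1}\lesssim\zeta D_l$. Choose $u_1,\dots,u_l$ in the closure of $\mathcal U$ and $\phi_1,\dots,\phi_l\in\mathcal D$ attaining $D_l$. The set $\mathcal U$ is semialgebraic in finitely many estimates, so this choice can be made measurably.

For each $\phi\in\mathcal D$, define coefficients $\lambda_h(\phi)$ by
$$u_i(\phi)=\sum_{h=1}^l\lambda_h(\phi)u_i(\phi_h),\qquad i=1,\dots,l.$$
Cramer's rule and maximality give $|\lambda_h(\phi)|\le1$. Now border the maximizing matrix with the row $\ell$ and the column $\phi$. Subtracting the indicated combination of columns from the last column shows that
$$\Big|\ell(\phi)-\sum_{h=1}^l\lambda_h(\phi)\ell(\phi_h)\Big|\le\frac{D_{l+1}}{D_l}\lesssim\zeta.$$

Apply Lemma 6 on the third fold to estimate the $l\le r+1$ contrasts $\ell(\phi_h)$. Call the estimates $\hat\theta_h$, and set $\hat\ell(\phi)=\sum_h\lambda_h(\phi)\hat\theta_h$. The third fold is independent of the selected functions and of $\mathcal E$. Hence (16) holds.

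**Recovering the function.** Substitute $\hat\ell$, $\hat q$, and the second-fold estimates into (8). On $\mathcal E$, this estimates every $\langle g,\tau\rangle/\|g\|_+$ with error $O(\Gamma+\zeta)$. Choose $\hat\tau\in\mathcal F$ to minimize the largest discrepancy, over $g$, between these estimates and the estimates of $\langle g,\hat\tau\rangle/\|g\|_+$.

A net point $f_*$ within $\zeta$ of $\tau$ has discrepancy $O(\Gamma+\zeta)$, so $\hat\tau$ does too. Taking $g=\hat\tau-f_*$ gives
$$\|g\|^2\lesssim(\Gamma+\zeta)(\|g\|+\zeta).$$
Therefore $\|\hat\tau-\tau\|\lesssim\Gamma+\zeta$ on $\mathcal E$. Off $\mathcal E$ the loss is at most $16$, and $\Pr(\mathcal E^c)\le Ce^{-J}\lesssim\zeta^2$.

By (16), the risk is $O(\mathcal R+\mathcal C)$ in part (a) and $O(M^{-\alpha})$ in part (b). This completes the proof of Theorem 1. ∎
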